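# Optimal convergence rates for simulation optimization of conditional value-at-risk without a density assumption

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The SPCO algorithm of Hu, Song, Fu and Peng minimizes the conditional value-at-risk (CVaR) of a simulation output using three evaluations per iteration. Its known mean absolute error bound is $O(k^{-2/7})$, for strongly convex problems with a smooth positive output density. We improve the rate and dispense with the density. We assume bounded second moments and a convex CVaR with quadratic growth, weakly convex near the feasible set. We also assume that the expected excess over a threshold is smooth of order $s\ge2$ in the $d$ decision variables. Suitably tuned SPCO, with weighted differences if $s>3$, then has mean squared error at most of order
$$\min\{1,(d^2/k)^{(s-1)/s}\}+k^{-1/2}\omega(k^{-1/2}),$$
where $\omega$ bounds the modulus of continuity of the optimal output's quantile function at the CVaR level. This order is minimax optimal, and a moving-window variant attains it without knowing $\omega$. For $s=3$, the mean absolute error is $O(k^{-1/3})$ even if the density vanishes quadratically at the quantile.

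**KEYWORDS** Simulation optimization; conditional value-at-risk; stochastic approximation; minimax rate

## 1. Introduction

Conditional value-at-risk (CVaR) is the average loss in the upper tail of a distribution. It is harder to optimize by simulation than a mean, because the tail begins at a quantile that is unknown and moves with the decision. Pathwise and likelihood ratio gradient estimators are available when the model is accessible (Hong and Liu, 2009; Tamar *et al.*, 2015). For a black box, both the quantile and the gradient must be learned from outputs.

Hu *et al.* (2025) address this with an algorithm called SPCO. It couples a quantile recursion with step size $\gamma_k$ to a Simultaneous Perturbation (SP) search (Spall, 1992) with step size $\beta_k$ and perturbation size $c_k$. Their Theorem 4.6 states that
$$E\|\theta_k-\theta^*\|=O\Big(\frac{\beta_k}{c_k\gamma_k}\Big)+O(\gamma_k^{1/2})+O(c_k^2)+O\Big(\frac{\beta_k^{1/2}}{c_k}\Big),\tag{1}$$
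which is $O(k^{-2/7})$ at best. The theorem requires strong convexity, an interior optimum, a three times differentiable distribution function, and a density bounded above and away from zero.

Later work has broadened the class of risk measures. Cao *et al.* (2026) treat black-box distortion risk measures and obtain a root mean squared error close to $k^{-1/4}$. Jiang *et al.* (2025) reach a mean squared error of $k^{-2/3}$, using derivative estimators that need knowledge of the model.

For mean objectives with smoothness of order $s$, the optimal mean squared error is $k^{-(s-1)/s}$ (Polyak and Tsybakov, 1990). The sharp dimension dependence is due to Akhavan *et al.* (2024) and Zhang *et al.* (2026). One can turn CVaR into a mean by treating the threshold as an extra variable, as Cardoso and Xu (2019) do for bandits. However, the sharp mean-based rates would then need joint strong convexity and smoothness in the threshold. Refined two-time-scale analyses (Mokkadem and Pelletier, 2006; Chen *et al.*, 2021) likewise need a nondegenerate fast recursion. Here that means a positive density.

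This article obtains four results under the moment, convexity and smoothness conditions C1–C3 below, together with the quantile modulus in C4.

1. Tuned SPCO attains the rate in the abstract. No density is needed, and the optimum may lie on the boundary (Theorem 4.3).
2. At an interior optimum with local smoothness and positive density, the first two terms of (1) can be deleted for all step sizes covered by (1) (Theorem 4.4).
3. Replacing the quantile recursion by a moving-window sample quantile gives the rate in the abstract without knowledge of $\omega$ (Theorem 4.6).
4. No algorithm using independent evaluations has a better worst-case order when the class constants are large enough (Theorem 4.7).

The main idea is to measure a quantile estimate by its excess loss instead of its distance from the true quantile. We show that this loss controls the gradient error. It also changes in a controlled way with the decision, even when the quantile does not.

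Section 2 gives the setting, and Section 3 studies the gradient estimator. Section 4 proves the rates. Section 5 gives examples, and Section 6 concludes.

## 2. Problem setting

Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $R$. Let $\Theta_\rho$ be its closed $\rho$-neighborhood, with $\rho>0$. At each $\theta\in\Theta_\rho$ we can simulate an output $Y(\theta)$ with distribution function $F(\cdot;\theta)$ and quantile function $Q(u;\theta)=\inf\{y:F(y;\theta)\ge u\}$.

Fix $\varphi\in(0,1)$. Put $\alpha=1-\varphi$, $\delta_0=\min\{\varphi,\alpha\}/2$ and $q(\theta)=Q(\varphi;\theta)$. For any integrable output, the CVaR is (Rockafellar and Uryasev, 2002)
$$\phi(\theta)=\min_{y\in\mathbb R}L(\theta,y)=L(\theta,q(\theta)),\qquad L(\theta,y)=y+\alpha^{-1}E[(Y(\theta)-y)^+].$$
We seek a minimizer $\theta^*$ of $\phi$ over $\Theta$. Write $q^*=q(\theta^*)$ and
$$e(\theta)=\phi(\theta)-\phi(\theta^*),\qquad S(\theta,y)=L(\theta,y)-\phi(\theta),\qquad g(y)=S(\theta^*,y).$$
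Thus $S\ge0$ is the excess loss of the threshold $y$. It is convex in $y$ with right derivative $(F(y;\theta)-\varphi)/\alpha$, so
$$(F(y;\theta)-\varphi)(y-z)\ge\alpha\,[S(\theta,y)-S(\theta,z)].\tag{2}$$
Finally, $H$ is a compact interval, of length $|H|>0$, that contains $q(\theta)$ for all $\theta\in\Theta$.

## 3. CVaR gradient estimation with an inexact quantile

Derivatives are measured in the Euclidean operator norm.

**Assumptions:**

**C1:** $E[Y(\theta)^2]\le\sigma^2$ on $\Theta_\rho$.

**C2:** For an integer $s\ge2$ and every $y\in H$, the derivatives of $L(\cdot,y)$ of orders $1$ and $s-1$ exist and are $M$-Lipschitz on $\Theta_\rho$.

**C3:** On $\Theta$, $\phi$ is convex and $e(\theta)\ge\frac\mu2\|\theta-\theta^*\|^2$ for some $\mu>0$. On $\Theta_\rho$, $\phi+\frac M2\|\cdot\|^2$ is convex.

**C4:** $Q(\varphi+\delta;\theta^*)-Q(\varphi-\delta;\theta^*)\le\omega(\delta)$ for $0<\delta\le\delta_0$. Here $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing and $\omega(\delta)/\delta$ is nonincreasing.

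C2 asks for no smoothness in $y$. C3 holds if $\phi$ is strongly convex on $\Theta_\rho$. C4 concerns only the optimal output and excludes no problem. Indeed, C1 gives $|Q(u;\theta)|\le\sigma/\sqrt{\delta_0}$ for $u\in[\delta_0,1-\delta_0]$, so a constant $\omega$ is always valid. The same bound provides a choice of $H$.

To compare with Hu *et al.* (2025), suppose the output has support $\mathbb R$. Their A2, with the integral of third derivatives read in absolute value, gives C1 and bounds the third derivatives of $L(\cdot,y)$. Since $L$ is bounded on $\Theta_\rho\times H$, its second derivatives are bounded too, so C2 holds with $s=3$. Their convexity and Hessian conditions give C3, and their density bound B1 gives C4 with linear $\omega$. If the support has endpoints, C2 must be checked separately. Theorem 4.4 needs it only with $s=2$ (see Section 5).

Below, $C$ denotes constants that depend only on $\varphi,s,\sigma,M,\mu,R,\rho,|H|,\omega(1)$ and the tuning constants. They do not depend on $k$ or $d$. Constants in $O(\cdot)$ may depend on the problem. Set
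$$a=\max\{1,R/\rho,16M/\mu\},\qquad A=a+1.$$

The first lemma adapts the classical fact that a smooth nonnegative function has a small gradient wherever it is small (Glaeser, 1963).

**Lemma 3.1.** *Under C1–C3, $\phi$ is differentiable at every point of $\Theta$. For $\theta,u\in\Theta$ and $y\in H$,*
$$|(\nabla_\theta L(\theta,y)-\nabla\phi(\theta))^T(u-\theta)|\le aS(\theta,y)+\frac Ma\|u-\theta\|^2,\tag{3}$$
$$S(u,y)\le AS(\theta,y)+2M\|u-\theta\|^2.\tag{4}$$

*Proof.* The point $\theta$ is interior to $\Theta_\rho$. By C3, there is a vector $\xi$ with $\phi(\theta+v)\ge\phi(\theta)+\xi^Tv-\frac M2\|v\|^2$ whenever $\theta+v\in\Theta_\rho$. Subtracting this from the quadratic upper bound for $L(\cdot,y)$ gives
$$0\le S(\theta+v,y)\le S(\theta,y)+(\nabla_\theta L(\theta,y)-\xi)^Tv+M\|v\|^2.$$
For $y=q(\theta)$, this forces $\xi=\nabla_\theta L(\theta,y)$ and $0\le S(\theta+v,y)\le M\|v\|^2$. Hence $\phi=L-S$ is differentiable at $\theta$ with gradient $\xi$.

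For general $y$, the choices $v=\pm(u-\theta)/a$ have norm at most $\rho$ and give (3). The choice $v=u-\theta$, combined with (3), gives (4). ∎

The next lemma converts excess loss into distance. It is a self-calibration inequality of the kind studied by Steinwart and Christmann (2011).

**Lemma 3.2.** *Under C1 and C4, there is a constant $\kappa$, depending only on $\varphi$ and $|H|/\omega(1)$, such that for $y,z\in H$ and $\delta\in(0,1]$,*
$$\frac{\delta}{\omega(\delta)}(y-z)^2\le\kappa\,[\delta\omega(\delta)+g(y)+g(z)].$$

*Proof.* Let $x=|y-q^*|$ and $0<\epsilon\le\delta_0$. By C4, $|F(t;\theta^*)-\varphi|\ge\epsilon$ when $|t-q^*|>\omega(\epsilon)$. Since $\alpha g(y)=\int_{q^*}^y(F(t;\theta^*)-\varphi)\,dt$, we have $g(y)\ge\epsilon(x-\omega(\epsilon))$.

Suppose $x>2\omega(\delta)$, and put $\delta'=\delta x/(2\omega(\delta))>\delta$. Then $\omega(\delta')\le x/2$ and $\delta'\le|H|/(2\omega(1))$. Take $\epsilon=\lambda\delta'$ with $\lambda=\min\{1,2\delta_0\omega(1)/|H|\}$. This gives $g(y)\ge\lambda\delta x^2/(4\omega(\delta))$.

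Whatever the value of $x$, it follows that $\delta x^2/\omega(\delta)\le4\delta\omega(\delta)+4g(y)/\lambda$. The same holds for $z$, so $\kappa=16/\lambda$ works. ∎

We now describe the algorithm. Let $\Delta_k$ have independent symmetric $\pm1$ components. Independently, let $U_k$ be uniform on $\{1/J,2/J,\dots,1\}$, where $J=\lfloor s/2\rfloor$. Following Polyak and Tsybakov (1990), choose weights $K$ such that
$$E[K(U_k)U_k]=1,\qquad E[K(U_k)U_k^j]=0\quad\text{for odd }j\text{ with }3\le j<s.$$
This is a nonsingular Vandermonde system.

Start from $\theta_1\in\Theta$ and $q_1\in H$. At iteration $k$, draw fresh $U_k,\Delta_k$ and outputs $Y_k\sim F(\cdot;\theta_k)$ and $Y_k^\pm\sim F(\cdot;\theta_k\pm c_kU_k\Delta_k)$. Then set
$$D_k=\frac{K(U_k)}{2\alpha c_k}\big(\max\{Y_k^+,q_k\}-\max\{Y_k^-,q_k\}\big)\Delta_k,$$
$$q_{k+1}=\Pi_H[q_k+\gamma_k(\varphi-I\{Y_k\le q_k\})],\tag{5}$$
$$\theta_{k+1}=\Pi_\Theta[\theta_k-\beta_kD_k],\tag{6}$$
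where $\Pi$ denotes projection.

For $s\le3$ we have $U_k=K(U_k)=1$, and this is SPCO with the quantile projection discussed by Hu *et al.* (2025). Their B1, with density bound $\epsilon$, forces $|q_k-q(\theta_k)|\le1/\epsilon$. Under B1, the projection is therefore inactive for large enough $H$.

Let $E_k$ denote expectation given the history $\mathcal F_k$ before iteration $k$. Put $\rho_k=c_k\sqrt d$. We require $\rho_k\le\rho$, although asymptotic statements need this only for large $k$.

**Lemma 3.3.** *Let $\boldsymbol b_k=E_kD_k-\nabla_\theta L(\theta_k,q_k)$. Under C1 and C2,*
$$\|\boldsymbol b_k\|\le C\rho_k^{s-1},\qquad E_k\|D_k\|^2\le Cd^2/\rho_k^2.$$

*Proof.* The second bound follows from C1 and
$$\|D_k\|^2\le Cd\,(Y_k^+-Y_k^-)^2/c_k^2.\tag{7}$$

For the first, condition on $\mathcal F_k$ and let $l(x)=L(\theta_k+x,q_k)$. By symmetry, $E_kD_k=E[K(U)\,l(c_kU\Delta)\Delta]/c_k$. Averaging over $\Delta_i$ shows that its $i$th component equals
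$$E[K(U)U\,\partial_il(c_kU\Delta^{(i)})],$$
where $\Delta^{(i)}$ is $\Delta$ with its $i$th entry replaced by an independent uniform variable on $[-1,1]$.

Write $l$ as its Taylor polynomial of degree $s-1$ at zero plus a remainder $\tilde l$. Terms of even degree contribute zero by symmetry. Terms of odd degree at least three contribute zero by the choice of $K$. The linear term contributes $\partial_il(0)$.

On the ball of radius $\rho_k$, the gradient $\nabla\tilde l$ is $M\rho_k^{s-2}$-Lipschitz and has norm at most $M\rho_k^{s-1}$. Replacing $\Delta^{(i)}$ by $\Delta$ moves the argument by at most $2c_k$. Therefore
$$\|\boldsymbol b_k\|\le\max|K|\,\big(M\rho_k^{s-1}+2\sqrt d\,c_kM\rho_k^{s-2}\big)\le C\rho_k^{s-1}.\qquad∎$$

Akhavan *et al.* (2024) prove the analogous dimension-free bias bound for spherical perturbations.

## 4. Rates of convergence

Define
$$\pi_k=k^{-1/2}\omega(k^{-1/2}),\qquad \mathcal R_k=\min\{1,(d^2/k)^{(s-1)/s}\}+\pi_k.$$
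Both $k\pi_k$ and $k\mathcal R_k$ are nondecreasing. Also let $\varepsilon_k=\|\boldsymbol b_k\|^2+\beta_kE_k\|D_k\|^2$.

We use the following form of Chung's (1954) lemma, which is immediate by induction. Suppose that $0\le\lambda_k\le1/2$, $y_k>0$ and $y_{k+1}\ge(1-\lambda_k)y_k$ for $k\ge k_0$. Then
$$x_{k+1}\le(1-2\lambda_k)x_k+\lambda_ky_k\ \ (k\ge k_0)\quad\Longrightarrow\quad x_k\le\max\{1,x_{k_0}/y_{k_0}\}\,y_k\ \ (k\ge k_0).\tag{8}$$
The condition on $y_k$ holds if $\lambda_k\ge1/k$ and $ky_k$ is nondecreasing.

### 4.1. SPCO without a density

**Lemma 4.1.** *Under C1–C3, for any $\mathcal F_k$-measurable $u\in\Theta$ and $q_k\in H$, recursion (6) satisfies*
$$E_k\|\theta_{k+1}-u\|^2\le\|\theta_k-u\|^2-2\beta_k\Big[e(\theta_k)-e(u)-\frac\mu8\|\theta_k-u\|^2-aS(\theta_k,q_k)-C\varepsilon_k\Big].$$

*Proof.* Projection is nonexpansive, so the left side is at most
$$\|\theta_k-u\|^2-2\beta_k(\theta_k-u)^T(\nabla_\theta L(\theta_k,q_k)+\boldsymbol b_k)+\beta_k^2E_k\|D_k\|^2.$$
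Apply (3) with $M/a\le\mu/16$. Then use $\nabla\phi(\theta_k)^T(\theta_k-u)\ge e(\theta_k)-e(u)$ and $|\boldsymbol b_k^T(\theta_k-u)|\le\frac\mu{16}\|\theta_k-u\|^2+\frac4\mu\|\boldsymbol b_k\|^2$. ∎

Similarly, (2) and (5) give, for $\mathcal F_k$-measurable $z\in H$,
$$E_k(q_{k+1}-z)^2\le(q_k-z)^2-2\alpha\gamma_k[S(\theta_k,q_k)-S(\theta_k,z)]+\gamma_k^2.\tag{9}$$

We combine the two inequalities through a Moreau envelope, whose use as a Lyapunov function is due to Davis and Drusvyatskiy (2019). Here the weight on the threshold follows the ratio of the step sizes. Let $\Lambda=4AM+\mu$ and $t_k=A\Lambda\beta_k/(\alpha\gamma_k)$, and define
$$V_k=\min_{u\in\Theta,\,z\in H}\Big\{e(u)+S(u,z)+\frac\Lambda2\|\theta_k-u\|^2+\frac{t_k}2(q_k-z)^2\Big\}.$$
Put $\ell_k=e(\theta_k)+S(\theta_k,q_k)$. Quadratic growth and the trial points $(\theta_k,q_k)$ and $(\theta^*,q^*)$ give
$$\frac\mu4\|\theta_k-\theta^*\|^2\le V_k\le\min\Big\{\ell_k,\ \frac{\Lambda R^2+t_k|H|^2}2\Big\}.\tag{10}$$

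**Lemma 4.2.** *Assume C1–C4, and let $\beta_k/\gamma_k$ be nonincreasing. There is $\eta_0>0$, depending only on the problem constants, such that whenever $\delta_k\in(0,1]$ satisfies $\beta_k/\gamma_k\le\eta_0\delta_k/\omega(\delta_k)$,*
$$E_kV_{k+1}\le V_k-\frac\mu8\beta_k\ell_k+C\beta_k\big(\varepsilon_k+\gamma_k+\delta_k\omega(\delta_k)\big).$$

*Proof.* The function defining $V_k$ is continuous on a compact set, so it has a measurable minimizer $(u,z)$. Use this as a trial point for $V_{k+1}$. Since $t_{k+1}\le t_k$, Lemma 4.1 and (9) yield
$$E_kV_{k+1}\le V_k-\Lambda\beta_k\mathcal B+C\beta_k(\varepsilon_k+\gamma_k),$$
where, using $A-a=1$,
$$\mathcal B=\ell_k-e(u)-\frac\mu8\|\theta_k-u\|^2-AS(\theta_k,z).$$
By (4), $S(\theta_k,z)\le AS(u,z)+2M\|\theta_k-u\|^2$. As $\mu/8+2AM\le\Lambda/2$, we obtain
$$\mathcal B\ge\ell_k-V_k-A^2S(u,z).\tag{11}$$

Let
$$\mathcal E=\sup\Big\{\frac{t_k}2(q_k-q(w))^2:\ w\in\Theta,\ e(w)\le\ell_k\Big\}.$$
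We have $e(u)\le V_k\le\ell_k$. Comparing $(u,z)$ with $(u,q(u))$ therefore gives $S(u,z)\le\mathcal E$.

Next take $w=\theta_k+\lambda(\theta^*-\theta_k)$ with $\lambda=\mu/(2\Lambda)$. By C3, $e(w)\le(1-\lambda)e(\theta_k)$ and $\frac\Lambda2\|\theta_k-w\|^2\le\frac\lambda2e(\theta_k)$. The trial point $(w,q(w))$ gives $V_k\le(1-\lambda/2)\ell_k+\mathcal E$. Thus (11) implies
$$\mathcal B\ge\frac\lambda2\ell_k-(1+A^2)\mathcal E.$$

It remains to bound $\mathcal E$. By (4), C3 and $4M/\mu\le A$, we have $g(q_k)\le A\ell_k$. Likewise $g(q(w))\le A\ell_k$ whenever $e(w)\le\ell_k$. Lemma 3.2 now gives
$$\mathcal E\le\frac{A\Lambda\kappa\eta_0}{2\alpha}\big(\delta_k\omega(\delta_k)+2A\ell_k\big).$$
Choose $\eta_0$ so that $(1+A^2)A^2\Lambda\kappa\eta_0/\alpha=\lambda/4$. Then $\mathcal B\ge\lambda\ell_k/4-C\delta_k\omega(\delta_k)$. Since $\Lambda\lambda/4=\mu/8$, the result follows. ∎

One part of the main theorem concerns Common Random Numbers (CRN), studied for mean objectives by Kleinman *et al.* (1999). It uses a further condition.

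**C5:** $Y(\theta)=h(X,\theta)$, where the law of $X$ does not depend on $\theta$, and $E(h(X,\theta)-h(X,\theta'))^2\le G^2\|\theta-\theta'\|^2$ on $\Theta_\rho$.

**Theorem 4.3.** *Assume C1–C4, and generate $\theta_k$ by (5)–(6).*

*(i) Let $\omega(\delta)=\omega_0\delta^p$ with $p\in[0,1]$. Take $\beta_k=b/k^\beta$, $\gamma_k=r/k^\gamma$ and $c_k=c/k^\tau$, where $b,r,c>0$, $0<\gamma<\beta\le1$ and $0<2\tau<\beta$. If $\beta=1$, let $b\ge16/\mu$. Then*
$$\sqrt{E\|\theta_k-\theta^*\|^2}=O\Big(c_k^{s-1}+\frac{\beta_k^{1/2}}{c_k}+\gamma_k^{1/2}+\Big(\frac{\beta_k}{\gamma_k}\Big)^{\frac{1+p}{2(1-p)}}\Big),$$
*where the last term is absent if $p=1$.*

*(ii) For general $\omega$, let $b\ge16/\mu$ and $r\ge b/\eta_0$, and take*
$$\beta_k=b/k,\qquad\gamma_k=r\pi_k,\qquad\rho_k=\rho\min\{1,(d^2/k)^{1/(2s)}\}.$$
*Then $E\|\theta_k-\theta^*\|^2\le C\mathcal R_k$ for all $k$ and $d$.*

*(iii) Suppose also that C5 holds and that $Y_k^\pm$ share the same input $X$. With $\beta_k,\gamma_k$ as in (ii) and $\rho_k=\rho k^{-1/2}$,*
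$$E\|\theta_k-\theta^*\|^2\le C(G^2d^2/k+\pi_k).$$

*Proof.* By (10), we may replace $\ell_k$ by $V_k$ in Lemma 4.2. We then take expectations and apply (8) with $\lambda_k=\mu\beta_k/16$.

(i) Lemma 3.3 gives $\varepsilon_k=O(c_k^{2s-2}+\beta_k/c_k^2)$. For $p<1$, take $\delta_k=(\omega_0\beta_k/(\eta_0\gamma_k))^{1/(1-p)}$. For $p=1$, take $\delta_k=1/k$, so that $\delta_k\omega(\delta_k)=O(\gamma_k)$. Both choices are admissible for large $k$. The resulting bound on the forcing term is of order $k^{-m}$ for some $m\le\gamma<1$, so (8) applies.

(ii) Take $\delta_k=k^{-1/2}$. The ratio $\beta_k/\gamma_k=(b/r)\delta_k/\omega(\delta_k)$ is nonincreasing and admissible, and $V_k\le C$ by (10). Let $k_0=\max\{d^2,\lceil\mu b/8\rceil\}$. For $k\le k_0$, we have $\mathcal R_k\ge1/C$, so the claim holds. For $k\ge k_0$, Lemma 3.3 gives $\varepsilon_k\le C\mathcal R_k$, and (8) applies with $y_k=C\mathcal R_k$.

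(iii) By (7) and C5, $E_k\|D_k\|^2\le CG^2d^2$. Hence $\varepsilon_k\le C(1+G^2d^2)/k$. Since $\pi_k\ge\omega(1)/k$, the argument for (ii) applies with $k_0=\lceil\mu b/8\rceil$ and $y_k=C(G^2d^2/k+\pi_k)$. ∎

### 4.2. The regular case

For $s=3$ and $p=1$, Theorem 4.3 removes the first term of (1). Local regularity also improves the second.

**C6:** The point $(\theta^*,q^*)$ is interior to $\Theta\times H$. Near it, $L$ has Lipschitz second derivatives jointly in $(\theta,y)$, and $\partial_y^2L(\theta^*,q^*)>0$.

The last condition says that the density is positive at the optimal quantile. C6 holds for large enough $H$ in the full-support setting of Hu *et al.* (2025) described in Section 3.

**Theorem 4.4.** *Assume C1–C3 with $s=2$, and C6. Use the sequences of Theorem 4.3(i), with $b\ge32/\mu$ if $\beta=1$. Then SPCO satisfies*
$$E\|\theta_k-\theta^*\|=O\big(c_k^2+\beta_k^{1/2}/c_k+\gamma_k\big).$$
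*If $\gamma>1/2$, as required for (1), the last term can be dropped. If $\beta=1$, $\tau=1/6$ and $1/3\le\gamma<1$, the error is $O(k^{-1/3})$.*

*Proof.* In this proof $k$ is large, and all constants may depend on the problem. Let
$$\psi_k=\theta_k-\theta^*,\qquad\zeta_k=q_k-q^*,\qquad N_k=\|\psi_k\|^2+\zeta_k^2,$$
$$P_k=c_k^4+\beta_k/c_k^2+\gamma_k,\qquad P_k'=c_k^2+\beta_k^{1/2}/c_k+\gamma_k.$$

*Step 1: second moments.* By C6 and convexity, $g(y)\ge(y-q^*)^2/C$ on $H$, and C4 holds with linear $\omega$. Since $g(q_k)\le A\ell_k$, we have $N_k\le C\ell_k$.

The bias bound in Lemma 3.3 uses smoothness only within distance $\rho_k$ of $\theta_k$. Apply it with $s=3$ when $N_k$ is below a small fixed level, and with $s=2$ otherwise. This gives
$$\|\boldsymbol b_k\|\le Cc_k^2+Cc_kN_k.$$
As $N_k$ is bounded, $\|\boldsymbol b_k\|^2\le Cc_k^4+Cc_k^2\ell_k$. The negative term in Lemma 4.2 absorbs the last term, leaving
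$$E_kV_{k+1}\le(1-\mu\beta_k/16)V_k+C\beta_kP_k.$$
Thus $E\|\psi_k\|^2=O(P_k)$ by (8) and (10).

By (4), $S(\theta_k,q^*)\le2M\|\psi_k\|^2$ and $AS(\theta_k,q_k)\ge g(q_k)-2M\|\psi_k\|^2$. Taking $z=q^*$ in (9) gives
$$E\zeta_{k+1}^2\le(1-\gamma_k/C)E\zeta_k^2+C\gamma_kP_k.$$
Hence $EN_k=O(P_k)$.

*Step 2: projections.* Write $I_k=I\{Y_k\le q_k\}$ and
$$\psi_{k+1}=\psi_k-\beta_kD_k-Z_k,\qquad\zeta_{k+1}=\zeta_k+\gamma_k(\varphi-I_k-z_k).$$
Here $|z_k|\le1$, and $z_k=0$ unless $q_k$ is within $\gamma_k$ of an endpoint of $H$. So $|z_k|\le CN_k$.

The vector $Z_k$ is an outward normal to $\Theta$ at $\theta_{k+1}$. If $\Theta$ contains the ball of radius $r_0$ about $\theta^*$, then $Z_k^T\psi_{k+1}\ge r_0\|Z_k\|$. Consequently,
$$\|\psi_k-\beta_kD_k\|^2\ge\|\psi_{k+1}\|^2+2r_0\|Z_k\|.$$
The gradient $\nabla_\theta L$ is bounded on $\Theta\times H$, vanishes at $(\theta^*,q^*)$, and is Lipschitz near that point. Hence $|\psi_k^TE_kD_k|\le C(N_k+c_k^4)$, and
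$$2r_0E\|Z_k\|\le E\|\psi_k\|^2-E\|\psi_{k+1}\|^2+C\beta_kP_k.\tag{12}$$

*Step 3: cancellation of the quantile error.* We change variables in the spirit of Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006). With second derivatives evaluated at $(\theta^*,q^*)$, let
$$w=L_{\theta y}/L_{yy},\qquad B=L_{\theta\theta}-L_{\theta y}L_{\theta y}^T/L_{yy}.$$
Since $L(\theta,y)-\phi(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|^2$, the Schur complement satisfies $B\succeq\mu I$. Taylor expansion near the optimum, and boundedness elsewhere, give
$$\big\|\nabla_\theta L(\theta_k,q_k)-w(F(q_k;\theta_k)-\varphi)/\alpha-B\psi_k\big\|\le CN_k.\tag{13}$$

Set $\nu_k=\beta_k/(\alpha\gamma_k)$ and $x_k=\psi_k-\nu_kw\zeta_k$. Then
$$x_{k+1}=x_k-\beta_k\big[D_k-w(I_k-\varphi)/\alpha\big]-Z_k+\beta_kwz_k/\alpha+(\nu_k-\nu_{k+1})w\zeta_{k+1}.$$
Let $\xi_k$ be the bracketed vector minus its conditional mean, so $E\|\xi_k\|^2=O(c_k^{-2})$. By (13) and $\nu_k-\nu_{k+1}=O(\beta_k\nu_k)$,
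$$x_{k+1}=(I-\beta_kB)x_k-\beta_k\xi_k-Z_k+\beta_k\chi_k,$$
where
$$E\|\chi_k\|=O\big(c_k^2+P_k+\nu_kP_k^{1/2}\big)=O(P_k').$$
The last equality uses $\nu_k\gamma_k^{1/2}=O(\beta_k^{1/2})$.

Split $x_k=x_k'+x_k''$, where $x'_{k+1}=(I-\beta_kB)x_k'-\beta_k\xi_k$ starts from zero at a large index. Then
$$E\|x'_{k+1}\|^2\le(1-\mu\beta_k)E\|x_k'\|^2+C\beta_k^2/c_k^2,$$
so $E\|x_k'\|^2=O(\beta_k/c_k^2)$. By (12), the quantity $n_k=E\|x_k''\|+E\|\psi_k\|^2/(2r_0)$ satisfies
$$n_{k+1}\le(1-\mu\beta_k)n_k+C\beta_kP_k',$$
so $n_k=O(P_k')$. The result follows from $\psi_k=x_k'+x_k''+\nu_kw\zeta_k$. ∎

### 4.3. Adapting to the quantile modulus

The step size $\gamma_k$ in Theorem 4.3(ii) depends on $\omega$. To avoid this, fix $\eta\in(0,1/2]$, let $m_k=\lfloor\eta k\rfloor$, and replace (5) by
$$q_k=\Pi_H\big[\text{the }\lceil\varphi m_k\rceil\text{th smallest of }Y_{k-m_k},\dots,Y_{k-1}\big].\tag{14}$$
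If $m_k=0$, use any fixed point of $H$. Each iteration still takes three evaluations, but the window must be stored. Constants $C_\eta$ may also depend on $\eta$.

**Lemma 4.5.** *Assume C1–C4. If $m=m_k\ge1$ and $j=k-m$, then (14) satisfies*
$$ES(\theta_k,q_k)\le A\eta\,Ee(\theta_j)+10A^2M\max_{j\le i\le k}E\|\theta_i-\theta_j\|^2+C_\eta\pi_k.$$

*Proof.* Condition on $\mathcal F_j$ and put $\bar q=q(\theta_j)$. With sums over $j\le i<k$, define
$$T=\frac1m\sum\|\theta_i-\theta_j\|^2,\quad\hat F(y)=\frac1m\sum I\{Y_i\le y\},\quad\tilde F(y)=\frac1m\sum F(y;\theta_i).$$
Fix $x\ge x_0:=\pi_m+\eta e(\theta_j)$ and consider the event
$$\mathcal A_x=\{S(\theta_j,q_k)>x,\ 8AMT\le x\}.$$

By convexity, at most two points $y\in H$ satisfy $S(\theta_j,y)=x$, and they are $\mathcal F_j$-measurable. On $\mathcal A_x$, one of them lies strictly between $\bar q$ and $q_k$. For that point, (14) gives $(\hat F(y)-\varphi)(y-\bar q)\le0$. On the other hand, (2) and (4) give
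$$(\tilde F(y)-\varphi)(y-\bar q)\ge\alpha(x/A-4MT)\ge\frac{\alpha x}{2A}.$$
Hence $|\hat F(y)-\tilde F(y)|\ge\alpha x/(2A|y-\bar q|)$.

Again by (4), $g(y)+g(\bar q)\le A(x+e(\theta_j))\le2Ax/\eta$. Lemma 3.2 with $\delta=m^{-1/2}$ yields $(y-\bar q)^2\le C_\eta m\pi_mx$.

At each of the two points, $m(\hat F-\tilde F)$ is a sum of $m$ martingale differences bounded by one. The Azuma–Hoeffding inequality therefore gives
$$P(\mathcal A_x\mid\mathcal F_j)\le4\exp\big(-x/(C_\eta\pi_m)\big).$$
Integrating over $x$,
$$E_jS(\theta_j,q_k)\le x_0+8AM\,E_jT+C_\eta\pi_m.$$
Apply (4) to pass from $\theta_j$ to $\theta_k$, and use $\pi_m\le k\pi_k/m\le2\pi_k/\eta$. ∎

**Theorem 4.6.** *Assume C1–C3. Run (6) and (14) with $\beta_k$ and $\rho_k$ as in Theorem 4.3(ii). There is $\eta_1>0$, depending only on $b,\mu,M$ and $R/\rho$, such that for $\eta\le\eta_1$, every $\omega$ satisfying C4, and all $k$ and $d$,*
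$$E\|\theta_k-\theta^*\|^2\le C_\eta\mathcal R_k.$$

*Proof.* The claim is trivial for $k\le d^2$. Fix $n\ge d^2$ and let $\Gamma=n\mathcal R_n\ge d^2$. For $k\le n$, we have $k\pi_k\le\Gamma$, and $k\varepsilon_k\le C\Gamma$ by Lemma 3.3. Write
$$e_k=Ee(\theta_k),\quad S_k=ES(\theta_k,q_k),\quad\Sigma_e=\sum_{k\le n}ke_k,\quad\Sigma_S=\sum_{k\le n}kS_k.$$

Let $j=k-m_k\ge k/2$. For $j\le i<k$, Lemma 4.1 with $u=\theta_j$ gives
$$E\|\theta_{i+1}-\theta_j\|^2\le(1+\mu\beta_i/4)E\|\theta_i-\theta_j\|^2+2\beta_i(e_j+aS_i+C\Gamma/i).$$
Within the window, $\beta_i\le2b/k$ and $\sum\beta_i\le b$. Iterating and substituting into Lemma 4.5 yields
$$kS_k\le C_1\eta\,je_j+C_1\sum_{i=j}^{k-1}S_i+C_\eta\Gamma,$$
where $C_1\ge1$ depends only on $b,\mu,M,a$. This also holds when $m_k=0$, since then $k<1/\eta$ and $S_k\le|H|/\alpha$.

Sum over $k\le n$. Each $j$ arises from at most two values of $k$, and each $i$ belongs to at most $2\eta i$ windows. Thus
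$$\Sigma_S\le2C_1\eta(\Sigma_e+\Sigma_S)+C_\eta n\Gamma.$$
For $\eta\le\eta_1:=1/(8aC_1)$, this implies
$$2a\Sigma_S\le\Sigma_e+C_\eta n\Gamma.\tag{15}$$

Now let $x_k=E\|\theta_k-\theta^*\|^2\le2e_k/\mu$. Lemma 4.1 with $u=\theta^*$ gives
$$x_{k+1}\le x_k-\tfrac32\beta_ke_k+2\beta_k(aS_k+C\Gamma/k).$$
Multiply by $k^2$ and use $2kx_k\le bke_k/2$ to get
$$k^2x_{k+1}\le(k-1)^2x_k-bke_k+2abkS_k+C\Gamma.$$
Summing and applying (15) gives $x_{n+1}\le C_\eta\mathcal R_n\le2C_\eta\mathcal R_{n+1}$. ∎

### 4.4. Lower bounds

**Theorem 4.7.** *Let $\Theta$ be the unit ball, $\rho=\mu=1$ and $H=[-2,2]$. Given $s,\varphi$ and $\omega$, there are $M,\sigma,G,c_0>0$, depending only on $s,\varphi,\omega(1)$, such that the following hold for all $n$ and $d$.*

*(i) For any estimator $\hat\theta$ based on $n$ independent complete sample paths $h(X_i,\cdot)$, some problem satisfying C1–C5 has $E\|\hat\theta-\theta^*\|\ge c_0\pi_n^{1/2}$.*

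*(ii) For any estimator based on $n$ independent runs at adaptively chosen points, some problem satisfying C1–C4 has $E\|\hat\theta-\theta^*\|\ge c_0\mathcal R_n^{1/2}$.*

*Proof.* (i) *Construction.* Dividing $\omega$ by a constant, assume $\omega(1)\le1$. Set
$$\nu=\frac{\delta_0}4,\quad\epsilon=\frac\nu{\sqrt n},\quad W=\frac{\omega(\epsilon)}4,\quad l=\frac{\nu\omega(1)}4,$$
$$f_0=\frac\epsilon W,\quad\lambda_0=\frac{\nu\sqrt{\omega(1)}}4,\quad\lambda=\lambda_0\sqrt{f_0}.$$
Then $f_0\le4/\omega(1)=\nu/l$, $\lambda\le\nu/2$ and $\lambda_0^2\le\alpha$.

Let $t$ denote the first coordinate of $\theta$. For $v\in\{-1,1\}$, put $\chi=\lambda t+v\epsilon/4$. In problem $v$, the output is a mixture of uniform distributions on four intervals:

| Interval | Probability |
|---|---|
| $I_1=[-W-l,-W]$ | $\varphi-\epsilon-\chi$ |
| $I_2=[-W,W]$ | $2\epsilon$ |
| $I_3=[W,W+l]$ | $\alpha/2-\epsilon+\chi$ |
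| $I_4=[m(\theta)-\frac12,m(\theta)+\frac12]$ | $\alpha/2$ |

Here $m(\theta)=4+2\|\theta\|^2-2\lambda t(W+l/2)/\alpha$, so $I_4$ lies above $H$. The weights of $I_1$ and $I_3$ are at least $\nu$ on $\Theta_\rho$. The interval $I=I_1\cup I_2\cup I_3$ contains $q(\theta)$, and the density $f$ is at least $f_0$ on $I$.

*Conditions C1–C4.* The output is bounded, so C1 holds. On $H$ we have $F=F_0-\chi T$. Here $F_0$ corresponds to $\chi=0$, and $T$ is the trapezoid equal to one on $I_2$ and zero outside $I$. Integration gives, for $y\in H$,
$$\alpha L(\theta,y)=\text{const}+\alpha\|\theta\|^2+\int_0^y(F_0-\varphi)-\chi\int_0^yT.$$
So C2 holds for every $s$ with $M=2$.

On $\Theta_\rho\times I$, the function $\alpha(L-\frac12\|\theta\|^2)$ has a Lipschitz gradient. Its Hessian in $(t,y)$ is almost everywhere
$$\begin{pmatrix}\alpha&-\lambda T\\-\lambda T&f\end{pmatrix}\succeq0,$$
because $\lambda^2\le\alpha f_0$. The function is therefore jointly convex. Minimizing over $y$ shows that $\phi$ is 1-strongly convex, which gives C3.

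On $(0,1-\alpha/2]$, the quantile function is continuous and piecewise linear. Its slope is $W/\epsilon$ on an interval of length $2\epsilon$, and at most $\omega(1)/4$ elsewhere. The difference in C4 is thus at most
$$2W\min\{1,\delta/\epsilon\}+\delta\omega(1)/2\le\omega(\delta).$$

*Condition C5.* Let $X$ consist of a label and an independent uniform variable. Labels $1$, $3$ and $4$ have probabilities $\nu-v\epsilon/4$, $\nu+v\epsilon/4$ and $\alpha/2$. For these labels, map the uniform variable affinely onto $I_1$, $I_3$ or $I_4$. For the remaining label, generate the rest of the mixture by inversion.

That remainder does not depend on $v$, so neither does $h$. Its weights on $I_1$ and $I_3$ are still at least $\nu$, so its unnormalized density $\tilde f$ is at least $f_0$. Its paths are Lipschitz, with $|\partial_th|=\lambda T/\tilde f$ almost everywhere. They contribute at most $\int_I\lambda^2/\tilde f\le1$ to $E\|\nabla_\theta h\|^2$. Since $\|\nabla m\|\le9$, C5 holds with $G=10$.

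*Testing.* For $y\in I_2$, stationarity of $L$ requires $2\alpha t=\lambda y$ and $f_0y=\lambda t+v\epsilon/4$, with the other coordinates zero. The solution
$$y=\frac{vW}{4(1-\lambda_0^2/(2\alpha))}$$
lies in $I_2$, and the corresponding $\theta$ is feasible. So the optimal first coordinate satisfies $vt^*\ge\lambda W/8$. Moreover,
$$(\lambda W)^2=\lambda_0^2\epsilon\omega(\epsilon)/4\ge\lambda_0^2\nu^2\pi_n/4.$$

The chi-square divergence between the two laws of $X$ is at most $\epsilon^2/\nu$. The Kullback–Leibler divergence for $n$ copies is then at most $\nu\le1/16$. By Pinsker's inequality, the first coordinate of any estimator misses the sign of $v$ with probability at least $3/8$ in one of the two problems. This proves (i).

(ii) Complete paths can reproduce any $n$ runs, so (i) supplies the term $\pi_n$. For the other term we use the construction of Zhang *et al.* (2026).

Let $\Psi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1/4]$ and zero on $[1,\infty)$. Put $r_n=\min\{1,(d^2/n)^{1/(2s)}\}$. For $v\in\{\pm d^{-1/2}\}^d$, let $Y(\theta)$ be normal with variance $\sigma_0^2$ and mean
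$$m_v(\theta)=\|\theta\|^2-2\epsilon_0r_n^{s-1}\,v^T\theta\,\Psi(\|\theta\|^2/r_n^2).$$
Choose $\sigma_0\le1$ so small that C4 holds and the $\varphi$-quantile of the noise lies in $[-1/2,1/2]$.

The derivatives of $x\mapsto v^Tx\,\Psi(\|x\|^2)$ of each fixed order are bounded independently of $d$ (Zhang *et al.*, 2026, Lemma 4.1). For small enough $\epsilon_0\le\sigma_0/4$, we therefore have $\nabla^2m_v\succeq I$, and the derivatives of $m_v$ up to order $s$ are bounded on $\Theta_\rho$. Since $\phi-m_v$ is constant, C3 holds with $\theta^*=\epsilon_0r_n^{s-1}v$. C1 and $q(\theta)\in H$ are immediate. C2 follows from the chain rule, because $x\mapsto E(x+\sigma_0Z)^+$ has bounded derivatives of every positive order for standard normal $Z$.

Let $v^{(i)}$ be $v$ with its $i$th sign reversed. At every $\theta$,
$$\sum_i(m_v-m_{v^{(i)}})^2\le16\epsilon_0^2r_n^{2s}/d.$$
The divergence between the laws of the observations under $v$ and $v^{(i)}$, averaged over $v$ and $i$, is thus at most $8\epsilon_0^2nr_n^{2s}/(d^2\sigma_0^2)\le1/2$.

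By Pinsker's and Jensen's inequalities, the number $N$ of signs missed by $\hat\theta$ has mean at least $d/4$ when $v$ is uniform. Finally,
$$\|\hat\theta-\theta^*\|\ge\epsilon_0r_n^{s-1}\sqrt{N/d}\ge\epsilon_0r_n^{s-1}N/d,$$
which gives the remaining term. ∎

Since $k$ iterations use $3k$ evaluations and $\mathcal R_{3k}\ge\mathcal R_k/3$, Theorems 4.3(ii) and 4.6 have the optimal order in $k$, $d$ and $\omega$. For fixed $d$, Theorem 4.3(iii) is optimal as well.

## 5. Examples

### 5.1. Two model classes

Consider $Y=m(\theta)+v(\theta)X$, where $m$ and $v>0$ are smooth and $X$ has finite variance and a bounded density. The function $x\mapsto E(x+X)^+$ has a Lipschitz derivative, so C2 holds with $s=2$, even if the support moves with $\theta$. Suppose C3 holds with an interior optimum, and the density of $X$ is positive and Lipschitz near its $\varphi$-quantile. Then Theorem 4.4 gives the rate $k^{-1/3}$.

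Next let $Y=h(X)$, where $X$ has density or mass function $p_\theta$. C2 holds if $p_\theta$ is $s$ times continuously differentiable in $\theta$ and $\int(1+|h|)\sup_\theta\|\nabla_\theta^jp_\theta\|<\infty$ for $j\le s$. The function $h$ need not be continuous, so the output may have atoms and gaps. C3 remains a real restriction here, because a jump of $q(\theta)$ can produce a concave kink in $\phi$.

### 5.2. Rates for particular output distributions

Assume C1–C3 with $s=3$, and fix $d$. For $\omega(\delta)=\omega_0\delta^p$, the minimax mean absolute error has order
$$k^{-\min\{1/3,\,(1+p)/4\}}.$$
With CRN and C5, it has order $k^{-(1+p)/4}$. The table lists the resulting upper bounds.

| Optimal output near $q^*$ | $p$ | Bound (1) | Independent runs | CRN |
|---|---|---|---|---|
| Smooth positive density | $1$ | $k^{-2/7}$ | $k^{-1/3}$ | $k^{-1/2}$ |
| Atom with $F(q^*-)<\varphi<F(q^*)$ | $1$ | not covered | $k^{-1/3}$ | $k^{-1/2}$ |
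| Density of order $(y-q^*)^2$ | $1/3$ | not covered | $k^{-1/3}$ | $k^{-1/3}$ |
| Density of order $(y-q^*)^4$ | $1/5$ | not covered | $k^{-3/10}$ | $k^{-3/10}$ |
| Arbitrary | $0$ | not covered | $k^{-1/4}$ | $k^{-1/4}$ |

With independent runs, learning the quantile limits the rate exactly when $p<1/3$. In that range, neither more smoothness in $\theta$ nor access to complete sample paths improves the worst-case order.

## 6. Conclusions

In the regular case, SPCO attains the rate $k^{-1/3}$, and the two quantile terms in (1) are unnecessary. Under C1–C4, its tuned form attains the minimax rate without a density assumption. A moving-window quantile attains the same rate without knowledge of the quantile modulus.

The results have three limitations. The tuning constants require bounds on problem constants such as $\mu$ and $M$. The dependence on the tail probability $1-\varphi$ has not been optimized. Finally, C2 excludes atoms that move within $H$ as the decision changes.
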